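# Support Restriction in Heat Source Identification Needs a Dilation of Order √(KT)

Claude

*Autonomous unpublished manuscript*

## Abstract

Support restriction speeds up $L_1$ minimization for heat source identification by solving each Bregman subproblem only near the support of the previous iterate. The radius needed for such a restricted optimum to be global is determined up to a constant factor. The setting is nonnegative sources in the plane, with the exact temperature known everywhere at time $T$. With $K$ sources, a reconstruction whose misfit is minimal on the $12\sqrt{KT}$-neighborhood of its support is the true one. For large $K$, there are at most $K$ sources of equal strength, some of them extremely close together, for which radius $c\sqrt{KT}$ is not enough. A variant with unequal strengths traps the Bregman iteration itself, although its first step is unrestricted. Both examples persist on fine grids with sufficiently many sensors.

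## 1 Introduction

Li, Osher and Tsai [1] recover point heat sources from later temperatures by $L_1$ minimization, which they solve with Bregman iteration. One of their contributions is *support restriction*: each subproblem is solved only on the previous support, enlarged by one pixel. They argue from convexity that a minimizer on its own dilated support is a global minimizer [1, §3.3].

Convexity does not give this. Adding a little mass at a distant point is a small perturbation, and it leaves the dilated support. Still, heat from a missed source reaches every point, and Bregman iteration accumulates any persistent residual. This suggests two questions:

- How large must the dilation be for restricted optimality to imply global optimality?
- Can the iteration be trapped when it is started on the whole domain?

In related work, conditional gradient methods [4, 5] avoid the issue by searching the whole domain at each step. The global convergence theorems for particle methods in [6] assume an initialization that covers the domain. Bad local optima are known for Gaussian mixtures with a fixed number of equally weighted components [7]. That notion is weaker than ours, since we allow any number of new spikes, with any weights, throughout a neighborhood. On the line, sign counting gives descent next to the atoms of a non-optimal stationary point [8, 9]. For optimal transport, Schmitzer [10] gives neighborhoods on which local optimality is global. We know of no earlier upper or lower bound on the radius for planar Gaussian deconvolution.

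Section 2 sets up the problem. Section 3 proves the upper bound, and section 4 constructs the examples. Section 5 transfers them to grids and finitely many sensors, and section 6 concludes. The appendices prove the two main estimates.

For nonnegative sources and exact, complete data, our contributions are:

- Radius $12\sqrt{KT}$ suffices. Here $K$ may count either the true sources or the spikes of the reconstruction.
- Radius $c\sqrt{KT}$ does not suffice, even for equal sources, when no separation is assumed.
- At small times, Bregman iteration can miss two sources forever, even with a dilation of $1/30$ of the side of the domain.

## 2 Source Problems

### 2.1 2D Heat Equation

Let $\Omega\subset\mathbb R^2$ be a closed square. The initial condition is a finite measure $\nu\ge0$ on $\Omega$. We observe $f=\mathcal A\nu\in L^2(\mathbb R^2)$, where
$$\mathcal Au=G_T*u,\qquad G_T(x)=(4\pi T)^{-1}e^{-|x|^2/4T}.$$
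All reconstructions are nonnegative measures on $\Omega$. Since $\mathcal A$ is injective, the misfit $E(u)=\|\mathcal Au-f\|_2^2$ is strictly convex and vanishes only at $\nu$.

### 2.2 Support Restriction

Write $D_\rho(u)=\{x\in\Omega:\operatorname{dist}(x,\operatorname{supp}u)\le\rho\}$. Starting from $f^0=f$ and $S^0=\Omega$, the iteration is
$$\begin{cases}
u^{n+1}=\arg\min\{\|u\|_1+\lambda\|\mathcal Au-f^n\|_2^2:\ u\ge0,\ \operatorname{supp}u\subset S^n\},\\
f^{n+1}=f^n+f-\mathcal Au^{n+1},\\
S^{n+1}=D_\rho(u^{n+1}).
\end{cases}\tag{1}$$
This is the nonnegative form of [1, (24)], with the standard residual update [2, 3] and no exclusion region.

For a single penalized subproblem no radius can work, because a sufficiently distant source stays below the threshold on the dilated support. Adding back residuals removes the threshold. The possible limits of (1) are therefore described by the misfit alone (see Corollary 1).

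**Definition.** A measure $\mu\ne0$ is *$\rho$-optimal* if it minimizes $E$ among nonnegative measures on $D_\rho(\mu)$. It is a *$\rho$-trap* if also $\mu\ne\nu$.

A $\rho$-trap is a trap for every smaller radius.

### 2.3 Normalization

In proofs we measure length in units of $2\sqrt T$. Then $\mathcal A^*\mathcal A$ is a multiple of convolution with $\gamma(x)=e^{-|x|^2/2}$. Let $\mathcal H$ be the reproducing kernel space of $\gamma$. It consists of the functions $g=\gamma\sum g_{ij}x_1^ix_2^j$ with
$$\|g\|^2=\sum i!\,j!\,g_{ij}^2<\infty .$$
We have $\langle g,\gamma*u\rangle=\int g\,du$ and $|g(x)|\le\|g\|$. The functions $\gamma(x)(|x|^2/2)^j/j!$ are orthonormal. The misfit is a multiple of $\|\gamma*(\nu-u)\|^2$.

Thus $\mu\neq0$ is $\rho$-optimal exactly when $r=\gamma*(\nu-\mu)$ satisfies
$$r\le0\ \text{ on }D_\rho(\mu),\qquad r=0\ \text{ on }\operatorname{supp}\mu.\tag{2}$$
Rescaling all masses is equivalent to changing $\lambda$, so we may assume $2\lambda\mathcal A^*\mathcal Au=\gamma*u$. The iterates of (1) are then characterized by
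$$p^n:=\gamma*\sum_{j=1}^n(\nu-u^j),\qquad p^n\le1\ \text{ on }S^{n-1},\qquad p^n=1\ \text{ on }\operatorname{supp}u^n.\tag{3}$$

### 2.4 The Line

For comparison we recall the sign-counting argument used in [8, 9]. On $\mathbb R$, let $\nu$ be finitely supported, and let $\mu\ne\nu$ have $n$ atoms and satisfy (2). Then $r/\gamma$ is an exponential sum with at most $n$ negative coefficients and with $n$ double zeros. By Descartes' rule these are all its zeros, and its extreme coefficients are positive. So $r>0$ off the atoms, contradicting (2). On the line every positive radius suffices.

## 3 A Sufficient Radius

**Theorem 1.** *Suppose that $\mu$ is $\rho$-optimal and that either $\nu$ or $\mu$ is a sum of at most $K$ point masses. If $\rho\ge12\sqrt{KT}$, then $\mu=\nu$.*

The proof uses a one-sided decay estimate, proved in Appendix A.

**Lemma 1.** *Let $\mu\neq 0$ and $\sigma$ be compactly supported nonnegative measures, one of which is a sum of at most $K$ point masses. Put $q=\gamma*(\mu-\sigma)$. If $\operatorname{dist}(y,\operatorname{supp}\mu)\ge L\ge6\sqrt K$, then*
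$$q(y)\le e^{-L^2/2}M_K(L)\,\|q\|,\qquad M_K(L)=L\,e^{2K+1}\Big(\frac{eL^2}{4K}\Big)^{2K}.$$

*Proof of Theorem 1.* We may take the normalized radius to be $R=6\sqrt K$. Split $\nu=\nu_{\rm in}+\nu_{\rm out}$ into its parts on and off $D=D_R(\mu)$. If $\nu_{\rm out}=0$, then (2) gives $\|r\|^2=\int r\,d(\nu-\mu)\le0$, so $\mu=\nu$.

Suppose $\nu_{\rm out}\ne0$. Put $q=\gamma*(\mu-\nu_{\rm in})=\gamma*\nu_{\rm out}-r$. By (2),
$$0<\gamma*\nu_{\rm out}\le q\le\|q\|\quad\text{on }D.\tag{4}$$
Also $\langle r,q\rangle=\int r\,d(\mu-\nu_{\rm in})\ge0$, so $\|q\|^2\le\int q\,d\nu_{\rm out}$. With $L(y)=\operatorname{dist}(y,\operatorname{supp}\mu)$, Lemma 1 gives
$$\|q\|\le\int e^{-L(y)^2/2}M_K(L(y))\,d\nu_{\rm out}(y).\tag{5}$$

Since $\Omega$ is convex, each $y\in\Omega\setminus D$ is at distance $L(y)-R$ from a point of $D$. If $\nu$ has at most $K$ atoms, let $Y$ contain one such point for each atom of $\nu_{\rm out}$. Otherwise let $Y$ be a maximal $1$-separated subset of $D$. In both cases $|Y|\le K(2R+1)^2\le169K^2$. Summing (4) over $Y$ gives
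$$\int e^{-(L(y)-R+1)^2/2}\,d\nu_{\rm out}(y)\le169K^2\|q\|.$$
Together with (5), this implies
$$1\le169K^2\sup_{L\ge R}M_K(L)\,e^{-L^2/2+(L-R+1)^2/2}.$$
The logarithmic derivative in $L$ is $(4K+1)/L-(R-1)<0$, so the supremum is attained at $L=R$. The right side is then at most $1014K^{5/2}e^{1.5-9.6K}<1$, a contradiction. □

**Corollary 1.** *Let $\nu\ne0$ be a sum of at most $K$ point masses, and let $\rho\ge12\sqrt{KT}$. If the iterates of (1) are nonzero and converge weakly, their limit is $\nu$.*

*Proof.* Let $\mu$ be the limit. Then $p^n/n\to r=\gamma*(\nu-\mu)$ uniformly on $\Omega$. Since $p^n=1$ somewhere, $r$ is not positive on all of $\Omega$, so $\mu\ne0$. Every point of $\operatorname{supp}\mu$ is a limit of points of $\operatorname{supp}u^n$. Hence (3) passes to the limit and gives (2). Now apply Theorem 1. □

## 4 Traps

**Theorem 2.** *There are absolute constants $c,C,K_0>0$ with the following property. Let $K\ge K_0$, and let $\Omega$ have side at least $C\sqrt{KT}$. Then some sum $\nu$ of at most $K$ unit masses at distinct points has a $c\sqrt{KT}$-trap. Two of the sources lie at distance at least $\sqrt{KT}$ from the support of the trap.*

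**Theorem 3.** *Let $\Omega$ be the unit square and $0<\rho\le1/30$. There are $C_\rho,T_\rho>0$ such that, for every $T<T_\rho$ and $\lambda>0$, some sum $\nu$ of at most $C_\rho/T$ positive point masses has the following properties. Two sources lie at distance more than $2/5$ from the center of $\Omega$. Every iterate of (1) is nonzero and supported within $\rho/2$ of the center.*

For $\rho=1/30$, Theorem 3 again has $\rho\ge c\sqrt{KT}$, where $K$ is the number of sources.

### 4.1 The Sources

Fix $\kappa\in(0,1/8]$. Take a large constant $B$ depending on $\kappa$, and then any sufficiently large $R$. Put
$$N=\lceil e^{100B}R^2\rceil,\quad \varepsilon=e^{-BN},\quad\tau=\varepsilon^{20},\quad\ell=\kappa R,\quad b=3R,\quad a=1/R,$$
$$Z(z)=\ell^2-z^2,\qquad P(z)=(z-b)^2+a^2,\qquad\varphi=Z/P.$$
Let $z_1,\dots,z_N$ be equally spaced from $-\ell/2$ to $\ell/2$. At these points $0<c(\kappa)\le\varphi\le1$. Let $X$ consist of the $2N$ points $(z_i,\pm\sqrt{\tau\varphi(z_i)})$, which lie on a thin oval. Define
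$$\nu=\nu_0+\nu_1,\qquad\nu_0=\Lambda\sum_{x\in X}\delta_x,\qquad\nu_1=m\,(\delta_{(L,\varepsilon)}+\delta_{(L,-\varepsilon)}).$$
We use two choices of parameters.

- **(I)** $L=b+2\pi R$, $m=1$ and $\Lambda=\varepsilon^{-50}$.
- **(II)** $L$ is the least element of $b+2\pi R\,\mathbb N$ with $L\ge10\sqrt{BN}$, and $m=\Lambda=e^{L^2/2}$.

We write $\xi\lesssim\eta$ if $\xi\le e^{C\sqrt B\,N}\eta$, where $C$ depends only on $\kappa$. We write $\xi=O(\eta)$ if $|\xi|\lesssim\eta$. For large $B$, one power of $\varepsilon$ outweighs each of the finitely many such factors below. In both cases
$$\varepsilon^{-50}\le\Lambda\lesssim\varepsilon^{-50},\qquad m\,|e^{-(z-L)^2/2}|\lesssim1\quad(z\in\mathbb C,\ |z|\le\sqrt N).\tag{6}$$

The idea is as follows. The cluster forces the residual to vanish, almost to second order, on the oval. Analyticity carries this along the complex curve $P(x_1)x_2^2=\tau Z(x_1)$. As a result, the coefficient of $x_2^4$ in the residual nearly has double zeros at $b\pm ia$, far from every source. These zeros reverse the sign of the signal that the distant pair sends to the cluster.

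To state this precisely, put
$$U=[-R,R]^2,\qquad V=(-2\ell,2\ell)^2.$$

**Proposition 1.** *Let $u\ge0$ be a measure on $U$ that is even in $x_2$, and let $0\le t\le1$. Put $p=\gamma*(\nu-u)$ and $q=\gamma*(u-\nu_0)$. Suppose*
$$p\le t\ \text{ on }U,\qquad\|q\|\lesssim1,\qquad\sum_{x\in X}(t-p(x))\lesssim\varepsilon^{50}.$$
*Then $p<t$ on $U\setminus V$. In case (I), if also $t=1$ and $\|q\|\le2N$, then $p<1$ on $[-10R,10R]^2\setminus V$.*

The proof is in Appendix B. We also note that, when $\Omega\supset U$, every nonzero $u$ supported in $V$ satisfies
$$V\subset D_{6\ell}(u)\subset U.\tag{7}$$

### 4.2 Proof of Theorem 2

Let $\mu$ minimize $E$ among nonnegative measures on $U$. It is nonzero, and it is even in $x_2$ by uniqueness. The residual $r=\gamma*(\nu-\mu)$ is nonpositive on $U$ and vanishes on $\operatorname{supp}\mu$. With $q=\gamma*(\mu-\nu_0)=\gamma*\nu_1-r$, we obtain
$$\|q\|^2+\Lambda\sum_{x\in X}(-r(x))=\int q\,d\nu_1.$$

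In case (I) the right side is at most $2\|q\|$. In case (II), Lemma 1 bounds it by
$$2m\,e^{-(L-R)^2/2}M_{2N}(L-R)\|q\|\lesssim\|q\|.$$
In both cases $\|q\|\lesssim1$ and $\sum_X(-r)\lesssim\varepsilon^{50}$. Proposition 1 with $t=0$ gives
$$r<0\quad\text{on }U\setminus V.\tag{8}$$
Hence $\operatorname{supp}\mu\subset V$. By (7), $\mu$ is a $6\ell$-trap.

Now take case (II), with $\kappa=1/8$ and $R=\frac12e^{-50B}\sqrt K$, and center $\Omega$ at the origin. For large $K$ there are $2N+2\le K$ sources, all of the same mass. They lie within a constant multiple of $\sqrt K$ of the origin, and $L-R\ge\sqrt K$. Divide all masses by $\Lambda$ and restore the length unit $2\sqrt T$. □

### 4.3 Proof of Theorem 3

Take case (I), with $\kappa=10\rho/3$ and $R=1/(40\sqrt T)$. In normalized units $\Omega=[-10R,10R]^2$, and the dilation radius is $6\ell$.

First run an auxiliary iteration in which $S^n=U$ for all $n\geq0$. Its iterates are even in $x_2$. Put $p^0=0$, $d^n=p^n-p^{n-1}$ and $\Delta(g)=\sum_X(1-g)$. If $g\in\mathcal H$ and $g\le1$ on $U$, then $\int(p^n-g)\,du^n\ge0$ by (3). Since $\|\gamma*\nu_1\|\le2$, this gives
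$$\langle d^n,p^n-g\rangle+\Lambda\Delta(p^n)\le2\|p^n-g\|+\Lambda\Delta(g).\tag{9}$$

For $n=1$ take $g=\gamma\sum_{j<N}(|x|^2/2)^j/j!\le1$. Its norm is $\sqrt N$. On $X$ we have $1-g\le(R^2/2)^N/N!\le2^N\varepsilon^{100}$, so $\Lambda\Delta(g)\le1$. Hence
$$\tfrac12\|d^1\|^2+\Lambda\Delta(p^1)\le\tfrac12(\sqrt N+2)^2+2\sqrt N+1\le N.$$
For $n\ge2$ take $g=p^{n-1}$. This gives
$$\tfrac12\|d^n\|^2+\Lambda\Delta(p^n)\le2+\Lambda\Delta(p^{n-1}).$$
Summing and using Cauchy–Schwarz, we find $\Lambda\Delta(p^n)\le nN$ and $\|p^n\|\le n\sqrt{2N}$.

Apply Proposition 1 with $u=\frac1n\sum_{j\le n}u^j$ and $t=1/n$. Here $p=p^n/n$ and $\|q\|\le\sqrt{2N}+2$. We obtain
$$p^n<1\ \text{ on }U\setminus V\ \text{ for all }n,\qquad p^1<1\ \text{ on }\Omega\setminus V.\tag{10}$$
So every $u^n$ is supported in $V$, and $u^1$ also solves the unrestricted first step.

No iterate is zero. For $n=1$ this holds because $\gamma*\nu>1$ on $X$. For $n\ge2$, $u^n=0$ would give $p^n>p^{n-1}=1$ on $\operatorname{supp}u^{n-1}$.

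By (7) and induction, the auxiliary iteration coincides with (1). In the original units, $V$ lies within $\rho/2$ of the center. The distant pair is at distance at least $(3+2\pi)/20>2/5$, and $2N+2\le C_\rho/T$. □

## 5 Discretization

Let $\Omega_h\subset\Omega$ be grids of mesh $h\to0$, and let $\nu_h$ be obtained by moving each source to a nearest grid point. Let $\mathcal A_h$ be measurement operators whose kernels $\langle\mathcal A_h\delta_x,\mathcal A_h\delta_y\rangle$ are continuous and converge uniformly on $\Omega^2$ to that of $\mathcal A$. For example, take point sensors on finite square lattices of vanishing spacing and growing extent, with quadrature weights.

**Theorem 4.** *Fix one of the examples of section 4. For all sufficiently small $h$, the conclusion of Theorem 2, respectively Theorem 3, holds on $\Omega_h$ with operator $\mathcal A_h$ and data $\mathcal A_h\nu_h$. In Theorem 3, one bound on $h$ serves for all iterations.*

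*Proof.* Normalize the kernels to converge to $\gamma(x-y)$. Let $\mu_h$ minimize the misfit $E_h$ on $U\cap\Omega_h$, and let $u_h^n$ be the auxiliary iterates on that set.

The kernels are bounded below by a positive constant on $\Omega^2$. So $\mu_h$, and $u_h^n$ for each fixed $n$, have bounded mass. Their weak limit points satisfy the continuum optimality conditions, whose solutions are unique. Therefore $r_h\to r$ and $p_h^n\to p^n$ uniformly, and the misfits converge. Thus (8) persists, which gives the trap. Any finite number of the inequalities (10) also persist.

For the remaining steps, choose $\eta>0$ with $r\le-\eta$ on $U\setminus V$. On a fixed set, Bregman iteration decreases the misfit monotonically to its minimum ([2]; see also [1, Theorem 1]). Choose $n_0$ with $E(u^{n_0})-E(\mu)<\eta^2/16$. For small $h$ and all $n\ge n_0$,
$$\|\mathcal A_h(u_h^n-\mu_h)\|^2\le E_h(u^n_h)-E_h(\mu_h)\le E_h(u_h^{n_0})-E_h(\mu_h)<\eta^2/16.$$
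Hence $p_h^n-p_h^{n-1}\le r_h+\eta/2<0$ on $U\setminus V$. So (10) holds for every $n$, and the proof ends as before. □

In particular, these discrete traps are optimal on their one-pixel dilations.

## 6 Conclusion

For nonnegative planar sources and exact, complete data, the worst-case dilation radius that makes restricted optimality global has order $\sqrt{KT}$. On the line any positive radius suffices. Theorem 1 can also be applied with the number of spikes in the current reconstruction, which the user knows.

The constant $c$ obtained here is extremely small. The examples contain pairs of sources at distance exponentially small in $K$, and in Theorem 3 the ratio of strengths is exponentially large. Theorem 3 concerns a fixed physical radius, so it does not describe the iterates under one-pixel dilation. Corollary 1 identifies the limit of (1) but does not prove convergence. The correct radius for well-separated sources remains open.

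## A One-Sided Inequality

*Proof of Lemma 1.* Translate so that $y=0$. We construct $g\in\mathcal H$ with $g\ge\gamma$ on $\operatorname{supp}\mu$ and $g\le\gamma$ on $\operatorname{supp}\sigma$. Then
$$q(0)=\int\gamma\,d(\mu-\sigma)\le\int g\,d(\mu-\sigma)\le\|g\|\,\|q\|.$$
The construction is the classical one-sided interpolation of Markov and Stieltjes [12], applied in the variable $s=|x|^2$.

Put $\alpha=\frac12-(2K+1)/L^2$. Let $\Pi$ be the Hermite interpolation polynomial of $e^{-\alpha s}$ at nodes $s_1,\dots,s_k\ge L^2$, and set $g=\gamma\,e^{\alpha s}\Pi(s)$. By the remainder formula, $\gamma-g$ has the sign of $\prod(s_i-s)$. We choose the nodes as follows.

- If $\sigma$ has at most $K$ atoms, take $L^2$ once, and take twice each value $|x|^2>L^2$ attained at an atom of $\sigma$.
- Otherwise take twice each value $|x|^2$ attained at an atom of $\mu$.

In both cases $g$ satisfies the required inequalities, and $k\le2K+1$.

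Newton's formula reads
$$\Pi(s)=\sum_{j<k}\pi_j\prod_{i\le j}(1-s/s_i),\qquad\pi_j=(-1)^js_1\cdots s_j\,[s_1,\dots,s_{j+1}]e^{-\alpha\,\cdot}.$$
By the Hermite–Genocchi formula, $\pi_j$ is the probability that a pure birth process with successive rates $s_1,s_2,\dots$ has made exactly $j$ jumps at time $\alpha$. All rates are at least $L^2$, and $\alpha L^2\ge2K$. Comparison with a Poisson process and the Chernoff bound give
$$\sum_{j<k}\pi_j\le\mathbb P\{\mathrm{Poisson}(\alpha L^2)\le2K\}\le e^{-L^2/2+2K+1}\Big(\frac{eL^2}{4K}\Big)^{2K}.$$

The Taylor coefficients of $e^{\alpha s}\prod_{i\le j}(1-s/s_i)$ are bounded in absolute value by those of $e^{\beta s}$, where $\beta=\frac12-L^{-2}$. Finally, $\|\gamma e^{\beta s}\|^2=(1-4\beta^2)^{-1}\le L^2$. Thus $\|g\|\le e^{-L^2/2}M_K(L)$. □

## B The Sign of the Residual

### B.1 A Kernel on the Line

We now also write $\gamma(z)=e^{-z^2/2}$ in one variable, and let $\mathcal H_1$ be its reproducing kernel space. Its elements are entire, and
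$$|g(z)|\le\|g\|e^{(\operatorname{Im}z)^2},\qquad\|g\|^2=\frac1\pi\int_{\mathbb C}|g(z)|^2e^{-2(\operatorname{Im}z)^2}\,d^2z.\tag{11}$$

For $g$ holomorphic on $|z-b|\le1$ and $0\le j\le3$, define
$$\Phi_j(g)=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{g(b+\zeta)\,e^{\zeta^2/2}\,\zeta^{3-j}}{(\zeta^2+a^2)^2}\,d\zeta .$$
All four vanish exactly when $P^2$ divides $g$. On $\mathcal H_1$, $\Phi_j$ is represented by $\psi_j(x)=\gamma(x-b)w_j(x-b)$, where
$$w_3(s)=\frac{\sin as-as\cos as}{2a^3},\qquad w_{j-1}=w_j'.$$
For real $s$ we have $|w_3(s)|\le R^2|s|$, and $|w_j(s)|\le R(1+|s|)$ for $j\le2$.

As $R\to\infty$, the contour formula shows that $\gamma w_j\to\gamma(s)s^j/j!$ in $\mathcal H_1$. So the inverse $(c_{ij})$ of the Gram matrix of the $\psi_j$ tends to $\operatorname{diag}(j!)$. Put
$$Ig=\sum c_{ij}\Phi_j(g)\psi_i,\qquad\Gamma(x,y)=\gamma(x-y)-\sum c_{ij}\psi_i(x)\psi_j(y).$$
Then $P^2$ divides $g-Ig$. On $\mathcal H_1$, $I$ is an orthogonal projection. For real $x$, the function $\Gamma_x=\Gamma(x,\cdot)$ is divisible by $P^2$, has norm at most $1$, and satisfies $\langle g,\Gamma_x\rangle=(g-Ig)(x)$.

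**Lemma 2.** *For large $R$ the following hold, with an absolute constant $c>0$.*

1. *$\Gamma(x,y)\ge\frac12\gamma(x-y)$ for $|x|,|y|\le R$.*
2. *$m\,\Gamma(x,L)\le-e^{-28R^2}$ for $|x|\le R$, in both cases (I) and (II).*
3. *Let $\omega\ge0$ be a measure on $[-R,R]$ of mass at most $e^{R^2}$, and let $g=1+\gamma*\omega$. Then $g-Ig\ge cR^{-4}$ on $\mathbb R$.*

*Proof.* 1. On $[-R,R]$ we have $|\psi_j|\le CR^3e^{-2R^2}$, while $\gamma(x-y)\ge e^{-2R^2}$.

2. The odd function $\sin s-s\cos s$ exceeds $1$ on $[2,4]$. Therefore $w_3(x-b)\le-R^3/2$ for $|x|\le R$. Since $a(L-b)\in2\pi\mathbb N$, we have $w_3(L-b)=-R^2(L-b)/2$. It follows that
$$\sum c_{ij}w_i(x-b)w_j(L-b)\ge(R^5-CR^4)(L-b)\ge2.$$
Also $\gamma(x-L)\le\gamma(x-b)\gamma(L-b)$, because $x<b<L$. Hence $\Gamma(x,L)\le-e^{-8R^2}\gamma(L-b)$. In both cases $m\gamma(L-b)\ge e^{-20R^2}$.

3. As $R\to\infty$, $\gamma*\omega\to0$ on $|z-b|\le1$, uniformly in $\omega$. So $(Ig)(b+s)\to\gamma(s)(1+s^2/2)$ in $\mathcal H_1$, and hence uniformly on $\mathbb R$ and on the unit disc.

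Put $\chi(s)=1-\gamma(s)(1+s^2/2)$. For real $|s|\ge\frac12$, we have $g\geq1$ and $\chi(s)\ge\chi(\frac12)>0$, which gives the claim there. By the maximum principle, $(g-Ig)(b+s)/(s^2+a^2)^2$ converges to $\chi(s)/s^4$ uniformly on the unit disc. This limit is positive on $[-\frac12,\frac12]$, where $(s^2+a^2)^2\ge R^{-4}$. □

### B.2 Proof of Proposition 1

A function $g\in\mathcal H$ that is even in $x_2$ has the expansion
$$g=e^{-x_2^2/2}\sum_{j\ge0}g_j(x_1)x_2^{2j},\qquad\|g\|^2=\sum(2j)!\,\|g_j\|^2.$$
If $g=\gamma*\sigma$, then
$$g_j(z)=\frac1{(2j)!}\int\gamma(z-y_1)\,y_2^{2j}e^{-y_2^2/2}\,d\sigma(y).\tag{12}$$
Write $(p-t)e^{x_2^2/2}=H(x_1,x_2^2)$, where
$$H(z,v)=\sum H_j(z)v^j,\qquad H_j=p_j-\frac{t}{2^jj!}.$$
Since $p=\gamma*\nu_1-q$, (6), (11) and (12) give $\sum2^j|H_j(z)|\lesssim1$ for $|z|\le\sqrt N$.

**Step 1: the first three coefficients.** Put $v_i=\tau\varphi(z_i)$. By hypothesis, $H(z_i,v)\le0$ for $0\le v\le1$, and $H(z_i,v_i)=O(\varepsilon^{50})$. The points $v_i\pm\varepsilon^{25}$ lie in $[0,1]$. Taylor's formula at these two points gives $\partial_vH(z_i,v_i)=O(\varepsilon^{25})$.

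Expanding $\partial_vH$ and $H-v\,\partial_vH$ in powers of $v$, we obtain at each $z=z_i$
$$PH_1+2\tau ZH_2=O(\varepsilon^5\tau),\qquad P^2H_0-\tau^2Z^2H_2=O(\varepsilon^5\tau^2).\tag{13}$$

These estimates extend to the whole disc $|z|\le11R$. To see this, interpolate each left side at $z_1,\dots,z_N$. On that disc the Lagrange basis polynomials are bounded by $(26e/\kappa)^N\lesssim1$. Both left sides are $O(1)$ on $|z|=\sqrt N$. Hermite's integral formula on this circle bounds the interpolation remainder by
$$O\big((24R/\sqrt N)^N\big)=O(\varepsilon^{50}).$$
This proves the extension, which has two consequences.

First, $|Z|\ge1$ on $|z-b|\le1$. There (13) shows that $H_2$ differs by $O(\varepsilon^5)$ from a holomorphic multiple of $P^2$. Therefore
$$\|IH_2\|\lesssim\varepsilon^5.\tag{14}$$
Second, $P\ge R^{-2}$ on $\mathbb R$. So for real $|x|\le10R$ and $v\ge0$,
$$H_0(x)+H_1(x)v+H_2(x)v^2=H_2(x)\,(v-\tau\varphi(x))^2+O\big(\varepsilon^5(\tau+v)^2\big).\tag{15}$$

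**Step 2: the higher coefficients.** Let $j\ge3$, and let $x$ be real with $|x|\le10R$. Since $u\ge0$ and $t\ge0$, (12) and (6) give
$$(2j)!\,H_j(x)\le2N\Lambda\tau^3+2m\gamma(x-L)\varepsilon^6\lesssim\varepsilon^6.$$
Hence, for $0\le v\le100R^2$,
$$\sum_{j\ge3}H_j(x)v^j\lesssim\varepsilon^6v^2.\tag{16}$$

**Step 3: the sign of $H_2$.** For real $|x|\le10R$, consider the test function
$$W(y)=\Gamma_x(y_1)\,(y_2^2-\tau\varphi(y_1))^2\,e^{-y_2^2/2}.$$
The functions $\varphi\Gamma_x$ and $\varphi^2\Gamma_x$ are entire. Their norms are $\lesssim1$ by (11): outside the disc $|z-b|<1$ we have $|\varphi|\le CR^2$, and inside it we use the maximum principle. Thus $W\in\mathcal H$, and
$$\langle q,W\rangle=24\langle q_2,\Gamma_x\rangle+O(\tau).$$

Let $\omega\ge0$ be the $y_1$-marginal of the measure $(y_2^2-\tau\varphi(y_1))^2e^{-y_2^2/2}\,u$. It is supported in $[-R,R]$ and does not depend on $x$. Since $W$ vanishes on $X$, we have $\langle q,W\rangle=\int W\,du$. Therefore
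$$24(q_2-Iq_2)(x)=\int\Gamma(x,y)\,d\omega(y)+O(\tau).\tag{17}$$
Now $H_2=(p_2-Ip_2)+IH_2-\frac t8(1-I1)$. Using (12) for $\gamma*\nu_1$, together with (14) and (17), we get
$$24H_2(x)=2\varepsilon^4e^{-\varepsilon^2/2}\,m\Gamma(x,L)-\int\Gamma(x,y)\,d\omega(y)-3t(1-I1)(x)+O(\varepsilon^5).\tag{18}$$

Suppose $|x|\le R$. The second and third terms are nonpositive, by part 1 of Lemma 2 and by part 3 with $\omega=0$. Part 2 then gives, for large $B$,
$$H_2(x)\le-\varepsilon^4e^{-N}.\tag{19}$$

Now assume case (I), $t=1$ and $\|q\|\le2N$. Taking $x=0$ in (17) and using part 1 of Lemma 2 gives
$$\omega(\mathbb R)\le2e^{R^2/2}(10N+1)\le e^{R^2}$$
for large $R$. The second and third terms of (18) add up to $-3(g-Ig)(x)$, where $g=1+\gamma*\omega/3$. By part 3 this is at most $-3cR^{-4}$. The first term is at most $2\varepsilon^4$. So under these assumptions (19) holds for all $|x|\le10R$.

**Step 4: conclusion.** Let $(x_1,x_2)\in[-10R,10R]^2\setminus V$ and $v=x_2^2$. If $|x_1|\ge2\ell$, then $\varphi(x_1)\le-c(\kappa)<0$. Otherwise $v\ge4\ell^2\ge1$ and $\varphi(x_1)\le1$. In both cases
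$$|v-\tau\varphi(x_1)|\ge c(\kappa)(\tau+v).$$
Wherever (19) holds, (15) and (16) now give
$$H(x_1,v)\le\big(-c(\kappa)^2e^{-N}+e^{C\sqrt B\,N}\varepsilon\big)\,\varepsilon^4(\tau+v)^2.$$
Since $\varepsilon=e^{-BN}$ and $C$ does not depend on $B$, this is negative for large $B$. Both assertions follow. □
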